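# A short proof of the boundary bias and variance of the transformation–reflection regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kheireddine, Sayah and Yahia (2015) gave boundary expansions for a kernel regression estimator that combines transformation and reflection. Under their conditions, we obtain the asymptotic bias from one Taylor expansion and the asymptotic variance from one limit in $L^2$. The bias as printed lacks a factor $1/2$, which we restore. The estimator need not have a mean, but the expansions describe its exact moments given an event whose probability tends to one. They also describe its unconditional moments when the weights have a bounded sum. The exact bias carries an extra remainder $o(1/(nh))$, which cannot always be omitted.

**Résumé.** Nous donnons une preuve courte des développements du biais et de la variance asymptotiques au bord de Kheireddine, Sayah et Yahia (2015), sous leurs hypothèses, en rétablissant un facteur $1/2$ dans le biais. L'espérance de l'estimateur peut ne pas exister. Avec un reste supplémentaire $o(1/(nh))$ dans le biais, les développements valent pour les moments exacts sachant un événement de probabilité tendant vers un, et sans conditionnement si la somme des poids est bornée.

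**Key words:** Boundary effect; Kernel regression; Reflection; Transformation; Ratio estimator.

**AMS 2010 Mathematics Subject Classification:** 62G08; 62G20.

## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$, where $X$ has a density $f$ on $[0,\infty)$ and

$$Y=m(X)+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad \operatorname{Var}(\epsilon\mid X)=\sigma^2(X).\tag{1}$$

Given a kernel $K$ and a bandwidth $h$, write $K_h=K(\cdot/h)$. The estimator of Nadaraya (1964) and Watson (1964) is

$$m_n(x)=\frac{\sum_i Y_iK_h(x-X_i)}{\sum_i K_h(x-X_i)}.\tag{2}$$

Within distance $h$ of the origin, its bias is in general of order $h$ instead of $h^2$.

Several remedies for this defect come from density estimation. Schuster (1985) reflected the data at the endpoint. Marron and Ruppert (1994) first transformed the data so that their density has zero slope there. Zhang, Karunamuni and Jones (1999) reflected a transformed copy of the sample. Karunamuni and Alberts (2005) let the transformations depend on the point of estimation. Kheireddine, Sayah and Yahia (2015), hereafter KSY, applied this last construction to the numerator and denominator of (2). Their proof, the only one we know for the regression theorem, splits each mean into two integrals and the variance into three, expands these separately, and recombines them.

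The purpose of this note is to avoid that calculation. If $T$ has density $K$, the direct and reflected kernels at $x=ch$ add up to the density of $|c-T|$. The bias is then read from the first two moments of this variable, and the variance from the $L^2$ norm of its density. The change of variable we use is already in KSY and in the density literature above. Viewing reflection as estimation of an extended density is also known; see Mynbaev and Martins-Filho (2019). For the ratio we use the usual centring at the quotient of expectations, as in Collomb (1977) and Doukhan and Lang (2009). No result of these papers is assumed.

Read literally, the theorem of KSY is false: a factor $1/2$ is missing, and the moments in question need not exist. Theorem 1 proves it with the constant corrected, under the original conditions and with the original remainders. Bias and variance there have the asymptotic meaning used in the original proof. Theorem 2 is a supplement on exact moments, taken conditionally on a likely event, or unconditionally if the weights have a bounded sum.

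Section 2 states the results. Section 3 shows by examples why the amendments are needed. Section 4 contains the proofs.

## 2. Main results

Fix $c\in[0,1]$, put $x=ch$, and let $h=h_n$ be nonrandom with $h\to0$ and $nh\to\infty$. The estimator is

$$\widetilde m_n(x)=\frac{\widetilde\varphi_n(x)}{\widetilde f_n(x)}:=\frac{(nh)^{-1}\sum_i Y_i\{K_h(x+g_1(X_i))+K_h(x-g_1(X_i))\}}{(nh)^{-1}\sum_i\{K_h(x+g_2(X_i))+K_h(x-g_2(X_i))\}},\tag{3}$$

with the value $0$ when the denominator vanishes. Put $p_1=\varphi:=mf$ and $p_2=f$. We assume the following.

**(C1)** Near $0$, the functions $f$ and $\varphi$ are twice continuously differentiable and $\sigma^2$ is finite and continuous. Moreover $f(0)>0$.

**(C2)** $K$ is a symmetric probability density, vanishing outside $[-1,1]$, with $\int K^2<\infty$.

**(C3)** For $k=1,2$, the function $g_k$ is increasing on $[0,\infty)$ and three times continuously differentiable near $0$, with $g_k(0)=0$, $g_k'(0)=1$ and

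$$g_k''(0)\,p_k(0)=C_{K,c}\,p_k'(0),\qquad C_{K,c}=\frac{2\int_c^1(t-c)K(t)\,dt}{c+2\int_c^1(t-c)K(t)\,dt}.\tag{4}$$

These are the conditions of KSY, with smoothness required only near $0$. The requirements $f(0)>0$ and $\int K^2<\infty$ are implicit in their formulas, and their "$g_k'=1$" stands for $g_k'(0)=1$.

With $\mu=\int t^2K(t)\,dt$, their constants are

$$A_k=\mu\,p_k''(0)-\Big[g_k'''(0)p_k(0)+3g_k''(0)\{p_k'(0)-g_k''(0)p_k(0)\}\Big](\mu+c^2),$$

$$R=\int_{-1}^1K^2(t)\,dt+2\int_c^1K(t)K(2c-t)\,dt.$$

Set

$$B_n=\frac{h^2\{A_1-m(x)A_2\}}{2f(x)},\qquad V_n=\frac{f(0)\sigma^2(0)R}{nhf^2(x)}.$$

The asymptotic mean of (3) and its linear part are

$$r_n=\frac{E\widetilde\varphi_n(x)}{E\widetilde f_n(x)},\qquad Z_n=\frac{\widetilde\varphi_n(x)-r_n\widetilde f_n(x)}{E\widetilde f_n(x)},\qquad\text{so that } EZ_n=0.$$

**Theorem 1.** *Under (C1)–(C3), with probability tending to one, $\widetilde m_n(x)=r_n+(1+o_P(1))Z_n$. The asymptotic bias and variance are*

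$$r_n-m(x)=B_n+o(h^2)\tag{5}$$

*and*

$$\operatorname{Var}(Z_n)=V_n+o\Big(\frac1{nh}\Big).\tag{6}$$

KSY likewise compute the bias as a quotient of expectations, and the variance with the denominator held at its limit. The next result concerns the moments of the random quotient itself. Write $\widetilde m_n(x)=\sum_i w_iY_i$, with the nonnegative weights $w_i$ defined by (3).

**Theorem 2.** *Assume (C1)–(C3), and let $G_n=\{\widetilde f_n(x)\ge f(0)/2\}$.*

*(a) For some $\gamma>0$ and all large $n$, $P(G_n^c)\le e^{-\gamma nh}$. Moreover,*

$$E\{\widetilde m_n(x)\mid G_n\}-m(x)=B_n+o(h^2)+o\Big(\frac1{nh}\Big),\tag{7}$$

$$\operatorname{Var}\{\widetilde m_n(x)\mid G_n\}=V_n+o\Big(\frac1{nh}\Big).\tag{8}$$

*(b) If $\sum_iw_i\le M$ almost surely for a constant $M$ and all large $n$, then (7) and (8) also hold without conditioning.*

*(c) In both cases the bias is $B_n+o(h^2)$ if $\liminf nh^3>0$, or if $K$ is Lipschitz on $\mathbb R$ and $nh^2\to\infty$.*

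Hence the mean squared error, given $G_n$ in (a) and unconditional in (b), is $B_n^2+V_n+o(h^4+(nh)^{-1})$. If $\sigma^2(0)>0$ and $A_1\ne m(0)A_2$, the asymptotically optimal bandwidth is

$$h_{opt}=\left(\frac{f(0)\sigma^2(0)R}{\{A_1-m(0)A_2\}^2}\right)^{1/5}n^{-1/5}.\tag{9}$$

**Remark 1.** KSY state the bias as $2B_n$. The factor $1/2$ is present in their equations (15) and (16) and is lost immediately afterwards. It also accounts for the extra $4$ in their formula for $h_{opt}$.

**Remark 2.** The proof in KSY asserts that $\sum_iw_i=1$. This is true on $\{\widetilde f_n(x)>0\}$ when $g_1=g_2$, but not in general. Whenever it is true, part (b) applies.

Part (b) also applies, with $M=1$, if $g_1\ge g_2$ near $0$ and $v\mapsto K(c+v)+K(c-v)$ is nonincreasing on $[0,\infty)$. This covers the Epanechnikov kernel with $c\le1/2$ and $m'(0)/m(0)>0$, since (4) then gives $g_1''(0)-g_2''(0)=C_{K,c}\,m'(0)/m(0)>0$. The models simulated by KSY are of this kind.

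## 3. Examples

In all three examples $c=0$, so that $x=0$ and $C_{K,c}=1$. The errors are standard normal and independent of $X$. The density $f$ is smooth, positive and equal to $1$ near $0$, and $g_2(u)=u$. We specify $m$ and $g_1$ near $0$ and extend them smoothly, keeping $g_1$ increasing. Conditions (C1)–(C3) hold in each case, and $h$ is taken small.

**Example 1 (the factor $1/2$).** Let $K$ be uniform, $m(u)=1+u^2$ and $g_1(u)=u$. Then $\widetilde m_n(0)$ is the average of the $Y_i$ with $X_i\le h$. Both $r_n$ and $E\{\widetilde m_n(0)\mid G_n\}$ equal $1+h^2/3$ exactly. Since $A_1=2/3$ and $A_2=0$, we have $B_n=h^2/3$, whereas the printed formula gives $2h^2/3$.

**Example 2 (the mean need not exist).** Let $K$ be the Epanechnikov kernel, $m(u)=1-u$ and $g_1(u)=u-u^2/2$. On the event $\{X_1<h,\ X_2,\dots,X_n>3h\}$, which has positive probability,

$$\widetilde m_n(0)=Y_1\,\frac{h^2-g_1(X_1)^2}{h^2-X_1^2}.$$

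There the numerator of the fraction is at least $h^2-g_1(h)^2>0$, and $E(|Y_1|\mid X_1)\ge1/2$. Since $\int_0^h(h^2-u^2)^{-1}du=\infty$, we get $E|\widetilde m_n(0)|=\infty$. Thus no statement on unconditional moments follows from (C1)–(C3) alone.

**Example 3 (the extra remainder).** Keep $m$ and $g_1$ from Example 2 and let $K$ be uniform. Then $B_n=0$. Write $D=\widetilde f_n(0)$, so that $N=nhD$ is the binomial number of $X_i$ in $[0,h]$.

Given $N$, each of these observations contributes $1-h/2$ on average to $nh\widetilde\varphi_n(0)$. Each of the other $n-N$ contributes

$$\frac1{1-h}\int_h^{g_1^{-1}(h)}m(u)\,du=\frac{h^2}{2(1-h)}.$$

Therefore, on $\{D>0\}$,

$$E\{\widetilde m_n(0)\mid D\}-1=\frac{h}{2(1-h)}\Big(\frac1D-1\Big)=\frac{h}{2(1-h)}\Big\{(1-D)+\frac{(1-D)^2}{D}\Big\}.$$

As $ED=1$, Theorem 2(a) gives $|E\{(1-D)1_{G_n}\}|\le P(G_n^c)=o(1/(nh))$. By the central limit theorem, $nh(1-D)^21_{G_n}/D$ converges in law to $\chi_1^2$. Fatou's lemma now yields

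$$\liminf_{n\to\infty}\ n\,\big[E\{\widetilde m_n(0)\mid G_n\}-1\big]\ge\tfrac12 .$$

The last term of (7) therefore cannot be omitted when $nh^2$ is bounded.

## 4. Proofs

Throughout, $n$ is large, and we write $D=\widetilde f_n(x)$ and $r=r_n$. Let $T$ have density $K$. The variable $W=|c-T|$ lies in $[0,2]$ and has density

$$J(v)=K(c+v)+K(c-v),\qquad v\ge0.$$

Since $ET=0$, we have $EW=c+2E(T-c)_+$. Consequently

$$(1-C_{K,c})\,EW=c,\qquad EW^2=\mu+c^2,\qquad \int_0^\infty J^2=R,\tag{10}$$

the last identity by expanding the square. With $J_k(v)=J(g_k(hv)/h)$, definition (3) reads

$$\widetilde\varphi_n(x)=\frac1{nh}\sum_iY_iJ_1(X_i/h),\qquad D=\frac1{nh}\sum_iJ_2(X_i/h).$$

Because $g_k(3h)>2h$, both $J_k$ vanish outside $[0,3]$. We write $\|\cdot\|$ for the norm of $L^2[0,3]$.

**Proof of (5).** Let $(p,g)=(p_k,g_k)$, and define the $C^2$ function $q$ near $0$ by $p=(q\circ g)\,g'$. The substitution $g(u)=hv$ shows that the mean of the numerator ($k=1$) or of the denominator ($k=2$) is

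$$\frac1h\int_0^\infty J(g(u)/h)\,p(u)\,du=Eq(hW).$$

Evaluating $p=(q\circ g)g'$ and its first two derivatives at $0$ gives

$$q(0)=p(0),\qquad q'(0)=p'(0)-g''(0)p(0),\qquad q''(0)=p''(0)-g'''(0)p(0)-3g''(0)q'(0).$$

By (4) and (10), $q'(0)EW=(1-C_{K,c})p'(0)EW=cp'(0)$. So in the Taylor expansion of $Eq(hW)-p(ch)$ the terms of order $1$ and $h$ vanish. As $W$ is bounded, what remains is

$$Eq(hW)-p(ch)=\frac{h^2}2\{q''(0)(\mu+c^2)-c^2p''(0)\}+o(h^2)=\frac{h^2}2A_k+o(h^2).$$

In particular $ED\to f(0)$. Since $\varphi(x)=m(x)f(x)$,

$$r-m(x)=\frac{E\widetilde\varphi_n(x)-m(x)ED}{ED}=B_n+o(h^2).\qquad\square$$

**Proof of (6).** First, $\|J_k-J\|\to0$, by the standard density argument. On $[0,3]$ the map $\tau(v)=g_k(hv)/h$ tends uniformly to the identity and has $\tau'\ge1/2$. Hence, for any continuous $H$ with compact support in $[0,\infty)$,

$$\|J\circ\tau-J\|\le(\sqrt2+1)\,\|J-H\|_{L^2[0,\infty)}+o(1),$$

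and such $H$ are dense in $L^2[0,\infty)$.

Put $\Delta(v)=m(hv)J_1(v)-rJ_2(v)$. As $r\to m(0)$, we have $\|\Delta\|\to0$. Now

$$U:=\widetilde\varphi_n(x)-rD=\frac1{nh}\sum_i\{\epsilon_iJ_1(X_i/h)+\Delta(X_i/h)\}$$

is a sum of independent, identically distributed, centred terms. Since $E(\epsilon\mid X)=0$,

$$nh\operatorname{Var}U=\int_0^3\{\sigma^2(hv)J_1(v)^2+\Delta(v)^2\}f(hv)\,dv\longrightarrow f(0)\sigma^2(0)R.$$

This is (6), because $Z_n=U/ED$ and both $ED$ and $f(x)$ tend to $f(0)$. In the same way,

$$\operatorname{Var}D\le\frac1{nh}\int_0^3J_2(v)^2f(hv)\,dv=O\Big(\frac1{nh}\Big),\tag{11}$$

so $D/ED\to1$ in probability. On $\{D>0\}$ we have $\widetilde m_n(x)-r=U/D=Z_n\,ED/D$. This completes the proof of Theorem 1. $\square$

**Proof of Theorem 2.** *(a)* We start with the usual Chernoff bound for nonnegative summands. The variable $\ell=J_2(X/h)\ge0$ satisfies $E\ell\ge3hf(0)/4$ and $E\ell^2\le\kappa h$ for a constant $\kappa$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get for $s>0$

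$$P(G_n^c)\le e^{snhf(0)/2}(Ee^{-s\ell})^n\le\exp\{nh(\kappa s^2/2-sf(0)/4)\}.$$

A small fixed $s$ gives the stated bound.

Let $\psi=1/D$ on $G_n$ and $\psi=0$ elsewhere, so that $(\widetilde m_n(x)-r)1_{G_n}=U\psi$. For a constant $\kappa'$,

$$0\le\psi\le2/f(0),\qquad|\psi-1/ED|\le\kappa'|D-ED|.\tag{12}$$

The second inequality is clear on $G_n$, and off $G_n$ it holds because $|D-ED|\ge f(0)/4$. With $\mathbf X=(X_1,\dots,X_n)$, put

$$S=E(U\mid\mathbf X)=\frac1{nh}\sum_i\Delta(X_i/h),\qquad Q=nh\operatorname{Var}(U\mid\mathbf X)=\frac1{nh}\sum_iH_n(X_i/h),$$

where $H_n(v)=\sigma^2(hv)J_1(v)^2$. Then $ES=0$ and $nhES^2=O(\|\Delta\|^2)\to0$. By (11), (12) and the Cauchy–Schwarz inequality,

$$E(U\psi)=E\{S(\psi-1/ED)\}=O\Big(\frac{\|\Delta\|}{nh}\Big)=o\Big(\frac1{nh}\Big).\tag{13}$$

Next, $Q\to f(0)\sigma^2(0)R$ in $L^1(P)$. Indeed, $H_n\to\sigma^2(0)J^2$ in $L^1[0,3]$. Replacing $H_n$ by a fixed bounded $H$ supported in $[0,3]$ changes $Q$ by $O(\int|H_n-H|)$ in $L^1(P)$. After this replacement the mean tends to $f(0)\int H$ and the variance is $O(1/(nh))$. It remains to let $H$ approach $\sigma^2(0)J^2$ in $L^1[0,3]$.

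By (11) and (12), $\psi$ is bounded and tends to $1/f(0)$ in probability. Hence

$$nh\,E(U^2\psi^2)=E(Q\psi^2)+nh\,E(S^2\psi^2)\longrightarrow\sigma^2(0)R/f(0).\tag{14}$$

Dividing (13) and (14) by $P(G_n)\to1$ and using (5), we obtain (7) and (8).

*(b)* Only observations with $X_i\le3h$ receive weight. By the Cauchy–Schwarz inequality,

$$E\{\widetilde m_n(x)^2\mid\mathbf X\}\le M\sum_iw_iE(Y_i^2\mid X_i)\le M^2\sup_{0\le u\le3h}\{m(u)^2+\sigma^2(u)\}.$$

So $G_n^c$ contributes $O(e^{-\gamma nh})=O((nh)^{-2})$ to each of the first two moments of $\widetilde m_n(x)-r$. Add these contributions to (13) and (14).

*(c)* If $\liminf nh^3>0$, then $o(1/(nh))=o(h^2)$. If $K$ is Lipschitz, then $J_k-J=O(h)$ and $m(hv)-r=O(h)$ uniformly on $[0,3]$. Thus $\|\Delta\|=O(h)$, and (13) is $O(1/n)$. Both $1/n$ and $(nh)^{-2}$ are $o(h^2)$ when $nh^2\to\infty$. $\square$
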